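# Low-Rank Dynamic Mode Decomposition: The Optimal Number of Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once the snapshots are given, low-rank dynamic mode decomposition (DMD) can be solved in closed form. We determine how many one-step simulations of a non-linear system are needed to obtain a rank-$k$ model whose error, averaged over the initial conditions, is within a factor $1+\varepsilon$ of the best possible. If the law of the initial conditions has no atoms and spans $d>k$ dimensions, the answer is $d/\varepsilon+k/\varepsilon^2$, up to absolute constants. The lower bound covers every adaptive method, and the closed form attains it with two batches of weighted snapshots. A single batch can require $d/\varepsilon^2$ simulations, even for $k=1$. For Gaussian or uniform initial conditions and polynomial dynamics of fixed degree $D$, the answer is $\min(d/\varepsilon+k/\varepsilon^2,\,d^{\lceil D/2\rceil})$. All these bounds are extended, sharply, to models that keep extra modes.

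**Keywords:** reduced models, dynamic mode decomposition, reduced-rank regression, optimal sampling, lower bounds

## 1 Introduction

### 1.1 Context

Consider a system $x_t=f(x_{t-1})$ in $\mathbb R^n$, started from $x_1=\theta$, where $f$ is available only through an expensive simulator. Low-rank DMD replaces $f$ by a matrix of small rank $r$. With simulated states in the columns of $\mathbf X\in\mathbb R^{n\times m}$ and their successors in those of $\mathbf Y$, it solves

$$\min_{\operatorname{rank}(A)\le r}\|\mathbf Y-A\mathbf X\|_F^2. \tag{1}$$

Héas and Herzet [12] show that a minimizer is

$$A_r^\star=[\mathbf Y\mathbf X^\dagger\mathbf X]_r\,\mathbf X^\dagger, \tag{2}$$

where $[\,\cdot\,]_r$ is the singular value decomposition (SVD) truncated to $r$ terms. In statistics, (1) is known as reduced-rank regression [13].

Formula (2) cannot be improved on the given snapshots. However, [12] introduces (1) as a discretization of an integral over all initial conditions. For trajectories of two states and initial conditions of law $\mu$, that integral and its optimal value are

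$$J(A)=\int\|f(\theta)-A\theta\|_2^2\,d\mu(\theta),\qquad J_k=\min_{\operatorname{rank}(A)\le k}J(A). \tag{3}$$

What remains open to improvement is the number of simulations spent to approach $J_k$. One could hope to reduce it by choosing the initial conditions better, or by replacing (2) with another estimator.

### 1.2 Problem Statement and Contributions

Let $\mu$ be a known probability measure on $\mathbb R^n$ with finite second moments, and let $d$ be the rank of $\int\theta\theta^\intercal d\mu$. Fix a rank $1\le k<d$, a tolerance $0<\varepsilon\le1$ and a number $s\ge0$ of extra modes. The case of main interest is $s=0$.

A *method with budget $m$* evaluates $f$ exactly at no more than $m$ points of $\mathbb R^n$ and returns a matrix $\hat A$ of rank at most $k+s$. It may be randomized, each point may depend on the earlier values, and its computations are unrestricted. It *succeeds* on a class of maps if, for each $f$ in the class,

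$$J(\hat A)\le(1+\varepsilon)J_k \tag{4}$$

with probability at least $3/4$. By default the class consists of all Borel maps that are square integrable for $\mu$. A *one-batch* method chooses all its points before seeing any value of $f$.

We address two questions.

1. What is the smallest budget of a successful method?
2. Does the closed form (2) attain it, and with which snapshots?

The answers involve $b=\min(k,d-k)$ and the two quantities

$$\mathcal M=\frac d\varepsilon\Big(1+\frac{b}{s+\varepsilon(d-k)}\Big),\qquad \mathcal M_{\rm one}=\frac d\varepsilon\Big(1+\frac{b}{s+\varepsilon b}\Big). \tag{5}$$

Since $k(d-k)\le db\le2k(d-k)$, for $s=0$ they are of order $d/\varepsilon+k/\varepsilon^2$ and $d/\varepsilon^2$ respectively.

**Lower bounds.** For every law $\mu$ without atoms, a successful method needs a budget of order $\mathcal M$. For some laws, a one-batch method needs order $\mathcal M_{\rm one}$.

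**Matching algorithms.** Formula (2) attains $\mathcal M_{\rm one}$ with one batch of weighted snapshots and $\mathcal M$ with two. No logarithmic factor is lost.

**Polynomial dynamics.** For Gaussian or uniform initial conditions and maps of fixed degree $D$, the optimal budget is of order $\min(\mathcal M,d^{\lceil D/2\rceil})$. When the first term is the smaller, the procedure of [12], with independent draws and no weights, is optimal up to a constant.

Section 2 fixes the notation and Section 3 reviews the bounds known so far. Section 4 states the results, and Section 5 illustrates the lower bound in dimension two. The proofs are in the appendices.

## 2 Notations

The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, the norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and the $e_i$ are canonical basis vectors. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive absolute constants, or constants depending only on $D$ when they carry this subscript.

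Write $\int\theta\theta^\intercal d\mu=U\Lambda U^\intercal$, where $U\in\mathbb R^{n\times d}$ has orthonormal columns and $\Lambda$ is positive diagonal. Put $z=z(\theta)=\Lambda^{-1/2}U^\intercal\theta$, so that $\int zz^\intercal d\mu=I_d$.

For $\mu$-almost every $\theta$ we have $A\theta=Mz$ with $M=AU\Lambda^{1/2}$. Conversely, every $M\in\mathbb R^{n\times d}$ arises from $A=M\Lambda^{-1/2}U^\intercal$. Neither passage increases the rank, so we identify models with matrices $M$ and write $J(M)$. With $Z=\int fz^\intercal d\mu$, Pythagoras' theorem and the Eckart–Young theorem give

$$J(M)=J(Z)+\|M-Z\|_F^2,\qquad J_k=J([Z]_k). \tag{6}$$

A *design* is a finite family of points $\theta_i$ with weights $w_i>0$. Its *rank-$r$ closed form* is (2), applied to the columns $\sqrt{w_i}\,\theta_i$ and $\sqrt{w_i}\,f(\theta_i)$.

## 3 State-Of-The-Art Bounds

### 3.1 Upper Bounds

**Unconstrained least squares.** Without the rank constraint, weighted random sampling [6] needs a number of evaluations nearly linear in $d$. Chen and Price [4] show that order $d/\varepsilon$ suffices, in one batch. Dolbeault and Chkifa [10] sharpen the constants. Both works use randomized versions of the barrier method of [1].

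**Constrained least squares.** Solving the unconstrained problem with tolerance $\varepsilon^2$ and then truncating gives (4) with order $d/\varepsilon^2$ evaluations. Affine embeddings [5] lead to the same dependence on $\varepsilon$. Ridge leverage scores [7] reduce low-rank approximation to about $k\log k/\varepsilon^2$ columns, but they are computed from the whole data matrix, which is unknown here.

**Stochastic models.** Estimation rates are known for reduced-rank regression with random noise [2, 22] and for Koopman operators learned from random samples [16]. They do not address the relative error (4) for an arbitrary map evaluated at chosen points.

### 3.2 Lower Bounds

**Linear maps and noise.** Linear maps of rank one already require $d$ evaluations [11, Theorem 5.1]. Unconstrained regression requires order $d/\varepsilon$ when the residual is white noise [4].

**Non-convex models.** It is classical that non-convexity can force a dependence in $1/\varepsilon^2$ [17]. For single-index models, under a different error guarantee, Li and Tai [18] obtain $d/\varepsilon^2$ up to logarithms.

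To our knowledge, these works leave the optimal budget for (4) anywhere between $d/\varepsilon+1/\varepsilon^2$ and $d/\varepsilon^2$. They do not tell whether adaptivity helps, or whether the difficulty persists for polynomial dynamics, whose residuals at different points are strongly correlated.

## 4 The Optimal Number of Simulations

### 4.1 Lower Bounds

Our first result is proved in Appendices A and B.

**Theorem 1.**

1. *If $\mu$ has no atoms, every successful method has budget $m\gtrsim\mathcal M$.*
2. *If $\mu$ is uniform on the union of the segments $\{ue_i:1\le u\le2\}$, $i=1,\dots,d$, every successful one-batch method has budget $m\gtrsim\mathcal M_{\rm one}$.*

A rank constraint therefore makes the problem more expensive, although it removes parameters. Discarding a single mode ($k=d-1$, $s=0$) raises the budget from $d/\varepsilon$ to $d/\varepsilon^2$. Extra modes save no more than a constant factor as long as $s\le\varepsilon(d-k)$.

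### 4.2 Algorithms Attaining the Bounds

Algorithm 1 draws a design without evaluating $f$. It is a variant of [10, Algorithm 3.1] in which a matrix $W$ indicates the directions that need high accuracy. Its size is governed by $\operatorname{tr}W$ rather than $d$, as in the stable-rank sparsification of [8].

> **Algorithm 1** Random design
>
> **inputs:** a matrix $0\prec W\preceq I_d$ and $0<\gamma\le1$.
>
> 1) Set $K=20\operatorname{tr}W/\gamma$, $\;m=\lceil4K/\gamma\rceil$, $\;\beta=1/(m+4K)$ and $S_0=\gamma W^{-1}$.
>
> 2) For $i=1,\dots,m$: abort if $\operatorname{tr}S_{i-1}^{-1}>K$. Otherwise set $N=S_{i-1}-\beta I_d$ and draw $\theta_i$ with density
> $$p_i=\frac{z^\intercal Wz}{2\operatorname{tr}W}+\frac{z^\intercal N^{-1}z}{2\operatorname{tr}N^{-1}}$$
> with respect to $\mu$. Set $z_i=z(\theta_i)$, $\;w_i=1/(m\,p_i(\theta_i))$ and $S_i=N+w_iz_iz_i^\intercal$.
>
> **output:** the design $(\theta_i,w_i)_{i\le m}$.

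**One batch.** Let $\nu=1+2b/s$, with $\nu=\infty$ if $s=0$, and set

$$(\gamma,r)=\begin{cases}\big(\tfrac1{16}\sqrt{\varepsilon/\nu},\ k+s\big)&\text{if }\nu\le1/\varepsilon,\\[2pt] (\varepsilon/200,\ k)&\text{otherwise.}\end{cases} \tag{7}$$

The one-batch method runs Algorithm 1 with inputs $(I_d,\gamma)$ and returns the rank-$r$ closed form.

**Two batches.** Algorithm 2 first locates the directions that compete for a place among the $k$ leading modes. It then concentrates the simulations on them, with weights modelled on the ridge leverage scores of [7].

> **Algorithm 2** Low-rank DMD in two batches
>
> **inputs:** $k$, $\varepsilon$.
>
> 1) Run Algorithm 1 with inputs $(I_d,\sqrt\varepsilon/4)$ and evaluate $f$ on the design. Let $B\in\mathbb R^{n\times d}$ minimize $\sum_iw_i\|f(\theta_i)-Bz_i\|_2^2$.
>
> 2) Compute the singular values $\sigma_1\ge\dots\ge\sigma_d$ and right singular vectors $v_i$ of $B$. Set $\lambda=\frac1k\sum_{i>k}\sigma_i^2$.
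>
> 3) Set $W=\sum_i\omega_iv_iv_i^\intercal$, where $\omega_i=1$ for $i\le k$ and $\omega_i=\max(\varepsilon,\min(1,\sigma_i^2/\lambda))$ for $i>k$, with $0/0=0$.
>
> 4) Run Algorithm 1 with inputs $(W,\varepsilon/200)$ and evaluate $f$ on the design.
>
> **output:** the rank-$k$ closed form of the second design.

**Theorem 2.** *For every $\mu$, the one-batch method succeeds with a budget $\lesssim\mathcal M_{\rm one}$, and Algorithm 2 succeeds with a budget $\lesssim d/\varepsilon+k/\varepsilon^2$. The cheaper of the two has a budget $\lesssim\mathcal M$.*

The proof is in Appendices C and D. Both parts of Theorem 1 are thus sharp for all $d$, $k$, $s$ and $\varepsilon$. For $s=0$, a second batch can divide the cost by a factor of order $\min(d/k,1/\varepsilon)$, and further batches gain at most a constant. This effect is due to the rank constraint, since one batch is optimal without it [4].

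### 4.3 Polynomial Dynamics

Physical models often have polynomial non-linearities, and a method could exploit this by interpolation. The next theorem, proved in Appendix E, determines the possible gain.

**Theorem 3.** *Let $\mu$ be the standard Gaussian law, or the uniform law on a centred cube, in a $d$-dimensional subspace of $\mathbb R^n$. Consider the class of polynomial maps of degree at most $D$, where $D\ge1$.*

1. *The smallest budget of a successful method is $\asymp_D\min(\mathcal M,d^{\lceil D/2\rceil})$.*
2. *The closed form (2) succeeds with $\lesssim_D\mathcal M$ independent, unweighted draws from $\mu$. Here $r=k$ if $s\le\varepsilon(d-k)$, and $r$ is given by (7) otherwise.*

Quadratic maps thus cost order $d$ at any tolerance. Cubic maps are as expensive as arbitrary ones until the budget reaches order $d^2$. Below that level, no choice of initial conditions and no estimator improves on the procedure of [12] by more than a constant factor in the worst case. Cubic maps and uniform draws from a cube both appear in the experiments of [12].

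### 4.4 Longer Trajectories

For trajectories of three states, the snapshot cost of [12] discretizes

$$J^{(3)}(A)=\int\|f(\theta)-A\theta\|_2^2+\|f(f(\theta))-Af(\theta)\|_2^2\;d\mu(\theta).$$

The law of the states now depends on the unknown map. This rules out an analogue of Theorem 2, as shown in Appendix F.

**Proposition 1.** *Let $\mu$ be uniform on $[0,1]\times\{0\}\subset\mathbb R^2$. For every $R>0$ and every method with a finite budget, whatever the rank of its output, there is a $C^\infty$ map $f$ such that*
$$J^{(3)}(\hat A)>R\min_{\operatorname{rank}(A)\le1}J^{(3)}(A)$$
*with probability at least $1/3$.*

## 5 Illustration on a Toy Model

This section gives the intuition behind the term $k/\varepsilon^2$ and is not used in the proofs. Take $n=d=2$, $k=1$ and $z=\theta$. Split the plane into $\ell$ cells with equal second-moment matrices. On cell $l$, let
$$f(\theta)=(\theta_1,\ \theta_2+g_l\theta_1),$$
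where the $g_l$ are independent standard normal variables. Then
$$Z=\begin{pmatrix}1&0\\ \Gamma&1\end{pmatrix},$$
where $\Gamma$ is the mean of the $g_l$. It has size $\ell^{-1/2}$, and its sign stays uncertain until a fixed fraction of the cells has been visited. Both $J(Z)$ and $J_1$ are of order one.

Without the rank constraint, ignoring $\Gamma$ costs $\Gamma^2\approx1/\ell$. With the constraint, one must choose between the singular directions, which are close to $(1,1)$ and $(1,-1)$. The sign of $\Gamma$ decides which is dominant, and the wrong choice costs about $2|\Gamma|$. The error therefore exceeds $\varepsilon$ up to $\ell\approx1/\varepsilon$ in the first case, and up to $\ell\approx1/\varepsilon^2$ in the second.

## 6 Conclusion

Up to constants, low-rank DMD needs $d/\varepsilon+k/\varepsilon^2$ one-step simulations to come within a factor $1+\varepsilon$ of the best rank-$k$ model. The closed form of Héas and Herzet attains this number with two batches, and in general one batch is not enough. For cubic dynamics with Gaussian or uniform initial conditions, independent snapshots are already optimal below order $d^2$.

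These are worst-case statements for a known law $\mu$. They count only simulations, and the constants have not been optimized. Additional structure, such as locality of the non-linearity, may allow smaller budgets.

## Appendix A. Proof of Theorem 1

Let $a=\lfloor d/2\rfloor$, so that $b\le a$, $a+b\le d$ and $a\ge d/3$. Let $x(\theta)\in\mathbb R^a$ collect the first $a$ coordinates of $z(\theta)$. Call a Borel map $\phi:\mathbb R^n\to\mathbb R^\ell$ *$\kappa$-admissible* if, for all $i\le a$, $j\le d$ and $l,l'\le\ell$,

$$\int x_iz_j\phi_l\phi_{l'}\,d\mu=\mathbf 1_{i=j}\mathbf 1_{l=l'},\qquad\int\|x\|_2^2\|\phi\|_2^4\,d\mu\le\kappa a\ell^2. \tag{8}$$

For $\Gamma\in\mathbb R^{b\times a}$, let $Z_\Gamma\in\mathbb R^{n\times d}$ be the matrix $\binom{I_d}{0}$ with $\Gamma$ inserted in rows $a+1,\dots,a+b$ and columns $1,\dots,a$. For $\Omega\in\mathbb R^{b\times a\ell^2}$, define

$$f_\Omega=Z_0z+\begin{pmatrix}0_a\\ \Omega\,(x\otimes\phi\otimes\phi)\\ 0_{n-a-b}\end{pmatrix}. \tag{9}$$

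The following lemma is proved in Appendix B.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\phi$ be $\kappa$-admissible, with $\ell\le c_0\mathcal M/(\kappa d)$. Then every method with budget $m\le c_0a\ell$ violates (4), for some $f_\Omega$, with probability greater than $1/3$.*

**A general bound.** Suppose that $\kappa$-admissible maps exist for every $\ell\le L$, where $1\le L\le\infty$. Consider a method that achieves (4) with probability at least $2/3$ on all the corresponding maps (9) and on all linear maps. We claim that its budget satisfies

$$m\gtrsim\min(dL,\ \mathcal M/\kappa). \tag{10}$$

First, $m\ge d$, by the argument of [11]. Take $f=e_1g^\intercal z$ with $g$ standard Gaussian in $\mathbb R^d$. Then $J_k=0$, so (4) requires recovering $g$ exactly. After fewer than $d$ evaluations, the component of $g$ orthogonal to the queried vectors $z(\theta_i)$ is still a non-degenerate Gaussian vector. Recovery therefore has probability zero.

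Next, put $\ell_*=\min(L,c_0\mathcal M/(\kappa d))$. If $\ell_*<1$, then $m\ge d\ell_*$. Otherwise, Lemma 1 with $\ell=\lfloor\ell_*\rfloor$ gives $m>c_0a\ell\ge c_0d\ell_*/6$. This proves (10).

**Part 1.** Lyapunov's theorem states that a finite atomless measure with values in a finite-dimensional space has a convex range [20, Theorem 5.5]. Applying it repeatedly to $zz^\intercal d\mu$ gives, for any $\ell$, a Borel partition $\Theta_1,\dots,\Theta_\ell$ of $\mathbb R^n$ with $\int_{\Theta_l}zz^\intercal d\mu=I_d/\ell$.

The functions $\phi_l=\sqrt\ell\,\mathbf 1_{\Theta_l}$ satisfy (8) with $\kappa=1$. Hence (10) gives $m\gtrsim\mathcal M$, even for a success probability of $2/3$.

**Part 2.** If $k\ge d/2$, then $\mathcal M_{\rm one}=\mathcal M$ and Part 1 applies. Otherwise $b=k$. Form $q=\lfloor d/(2k)\rfloor\ge d/(4k)$ disjoint groups of $2k$ segments. The law of the points of a one-batch method does not depend on $f$. So some group, with union $\Theta'$, receives at most $m/q$ points in expectation.

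Let $\mu'$ be $\mu$ conditioned on $\Theta'$. It has no atoms and spans $2k$ dimensions. Given a map $f'$, let $J'$ be its cost for $\mu'$, and put $f=f'\mathbf 1_{\Theta'}$. Then $J(A)\ge\frac{2k}dJ'(A)$, with equality if $A$ vanishes on the other segments. Setting the corresponding columns of $A$ to zero leaves $J'$ unchanged and does not increase the rank. Thus $J_k=\frac{2k}dJ'_k$, and (4) for $(f,\mu)$ implies (4) for $(f',\mu')$.

Run the method on $f$, and give up if more than $12m/q$ points fall in $\Theta'$. By Markov's inequality, this is a method for $\mu'$ with success probability at least $3/4-1/12=2/3$. Part 1 gives
$$\frac{12m}q\gtrsim\frac{2k}\varepsilon\Big(1+\frac k{s+\varepsilon k}\Big),$$
and so $m\gtrsim\mathcal M_{\rm one}$. $\square$

## Appendix B. Proof of Lemma 1

**Singular values of $Z_\Gamma$.** By the SVD of $\Gamma$, the first $d$ rows of $Z_\Gamma$ form a matrix orthogonally similar to the direct sum of $I_{d-2b}$ and $b$ blocks $\left(\begin{smallmatrix}1&0\\ \sigma&1\end{smallmatrix}\right)$, one for each singular value $\sigma$ of $\Gamma$. The squared singular values of such a block are $\lambda_+$ and $1/\lambda_+$, where
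$$\lambda_+=1+\tfrac12\sigma^2+\sigma\sqrt{1+\sigma^2/4}\ \in\ \big[1+\tfrac12(\sigma+\sigma^2),\ 1+\sigma+\sigma^2\big].$$
Put $h(\Gamma)=\|\Gamma\|_*+\|\Gamma\|_F^2$. Since $b\le k\le d-b$, we obtain

$$\|[Z_\Gamma]_k\|_F^2\ge k+\tfrac12h(\Gamma),\qquad\|[Z_\Gamma]_{k+s}\|_F^2\le k+s+h(\Gamma),\qquad\|Z_\Gamma-[Z_\Gamma]_k\|_F^2\le d-k. \tag{11}$$

**A random map.** Put $t=s+\varepsilon(d-k)$, $\eta=10^{-4}$ and $H=4t/\eta$. Define $\delta>0$ by $b(\delta+\delta^2)=H$. Draw the entries of $\Omega$ independently from $\mathcal N(0,\delta^2/(a\ell))$, and let $f=f_\Omega$. It suffices to show that every deterministic method fails with probability at least $0.39$ over $\Omega$. The randomized case then follows by averaging.

Let $\mathbf T$ be the matrix with columns $\sum_le_i\otimes e_l\otimes e_l$, $i=1,\dots,a$. These columns are orthogonal and have squared norm $\ell$. By (8),
$$\int fz^\intercal d\mu=Z_\Gamma\quad\text{with}\quad\Gamma=\Omega\mathbf T,$$
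and the entries of $\Gamma$ are independent $\mathcal N(0,\delta^2/a)$ variables.

**The matrix $\Gamma$ is large.** The Chernoff bound $\mathbb P(\chi^2_N\le uN)\le(eu)^{N/2}$ shows that $\|\Gamma\|_F^2\ge10^{-3}b\delta^2$, except with probability at most $0.053$.

A standard Gaussian $b\times a$ matrix has spectral norm above $\sqrt a+\sqrt b+u$ with probability at most $e^{-u^2/2}$ [9, Theorem II.13]. Taking $u=3$ gives $\|\Gamma\|_2\le5\delta$, except with probability at most $0.012$.

As $\|\Gamma\|_*\ge\|\Gamma\|_F^2/\|\Gamma\|_2$, we have with probability at least $0.93$

$$h(\Gamma)\ge2\eta H. \tag{12}$$

**The optimal error is small.** By (6) and (11), $J_k\le J(Z_0)+d-k$. By (8), $\mathbb E\,J(Z_0)\le\kappa\ell b\delta^2$. Since $b\delta\le H=4t/\eta$, the hypothesis on $\ell$ gives
$$\varepsilon\kappa\ell\le c_0\Big(1+\frac bt\Big)\le\frac{4c_0}\eta\Big(1+\frac1\delta\Big).$$
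Hence $\varepsilon\,\mathbb E\,J(Z_0)\le4c_0H/\eta$. By Markov's inequality, except with probability at most $16c_0/\eta^2$,

$$\varepsilon J_k\le\eta H/4+\varepsilon(d-k). \tag{13}$$

**The evaluations reveal little about $\Gamma$.** Evaluating $f$ at $\theta_j$ amounts to observing $\Omega\psi_j$, where $\psi_j=x(\theta_j)\otimes\phi(\theta_j)\otimes\phi(\theta_j)$. Let $\Pi$ be the orthogonal projector onto the span of the $\psi_j$.

Conditionally on all the observations, $\Omega\Pi$ is known, and $\Omega(I-\Pi)$ has the law of $\Omega'(I-\Pi)$ for an independent copy $\Omega'$ of $\Omega$. This follows by induction on the number of evaluations. Indeed, each $\psi_j$ is determined by the earlier observations, and the images of orthogonal directions under a Gaussian matrix are independent.

Let $\Pi'$ be the orthogonal projector onto the span of the vectors $x(\theta_j)\otimes\phi(\theta_j)$. The range of $\Pi$ lies in that of $\Pi'\otimes I_\ell$. Therefore, wherever the points are placed,

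$$\|\Pi\mathbf T\|_F^2\le\sum_i\Big\|\sum_l\Pi'(e_i\otimes e_l)\otimes e_l\Big\|_2^2=\sum_{i,l}\|\Pi'(e_i\otimes e_l)\|_2^2=\operatorname{rank}\Pi'\le m. \tag{14}$$

For $a=1$, this is a form of Vybíral's variant of the Schur product theorem [21], which he uses to prove lower bounds for quadrature.

Let $\bar\Gamma=\Omega\Pi\mathbf T$ be the conditional mean of $\Gamma$. Then
$$\mathbb E\|\bar\Gamma\|_F^2=\mathbb E\|\Gamma\|_F^2-\mathbb E\|\Gamma-\bar\Gamma\|_F^2=\frac{b\delta^2}{a\ell}\,\mathbb E\|\Pi\mathbf T\|_F^2\le c_0b\delta^2.$$
Since $\|\bar\Gamma\|_*\le\sqrt b\,\|\bar\Gamma\|_F$, it follows that $\mathbb E\,h(\bar\Gamma)\le\sqrt{c_0}\,H$. Except with probability at most $4\sqrt{c_0}/\eta$,

$$h(\bar\Gamma)\le\eta H/4. \tag{15}$$

Moreover, the output $\hat M$ is a function of the observations, and $\Gamma-\bar\Gamma$ is conditionally symmetric. So with probability at least $1/2$,

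$$\langle\hat M,Z_\Gamma-Z_{\bar\Gamma}\rangle\le0. \tag{16}$$

**Conclusion.** Fix $c_0$ so that $16c_0/\eta^2\le0.02$ and $4\sqrt{c_0}/\eta\le0.02$. Then (12), (13), (15) and (16) hold together with probability at least $0.5-0.07-0.04=0.39$. On this event, (6), (16), the Eckart–Young theorem and (11) give
$$\begin{aligned}J(\hat M)-J_k&=\|[Z_\Gamma]_k\|_F^2-\big(2\langle\hat M,Z_\Gamma\rangle-\|\hat M\|_F^2\big)\\&\ge\|[Z_\Gamma]_k\|_F^2-\big(2\langle\hat M,Z_{\bar\Gamma}\rangle-\|\hat M\|_F^2\big)\\&\ge\|[Z_\Gamma]_k\|_F^2-\|[Z_{\bar\Gamma}]_{k+s}\|_F^2\ \ge\ \tfrac34\eta H-s.\end{aligned}$$
Subtracting (13) yields $J(\hat M)-(1+\varepsilon)J_k\ge\eta H/2-t=t>0$. $\square$

## Appendix C. Proof of Theorem 2

For a design and a matrix $M_0$, put $\xi=f-M_0z$ and
$$G=\sum_iw_iz_iz_i^\intercal,\qquad\Xi=\sum_iw_i\,\xi(\theta_i)z_i^\intercal-\int\xi z^\intercal d\mu.$$
Call the design *$(W,\gamma)$-accurate at $M_0$* if

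$$I_d-G\preceq2\gamma W^{-1}\qquad\text{and}\qquad\|\Xi W^{1/2}\|_F^2\le\gamma^2J(M_0). \tag{17}$$

The following lemma is proved in Appendix D.

**Lemma 2.** *For fixed $f$ and $M_0$, with probability at least $0.9$, Algorithm 1 does not abort and its design is $(W,\gamma)$-accurate at $M_0$.*

Let $\hat J(M)=\sum_iw_i\|f(\theta_i)-Mz_i\|_2^2$. The points of the design lie almost surely in the range of $U$, so the rank-$r$ closed form minimizes $\hat J$ among matrices of rank at most $r$.

Put $\Delta=M-M_0$ and $\|\Delta\|_W=\|\Delta W^{-1/2}\|_F$. Expanding the squares gives
$$J(M)-J(M_0)=\hat J(M)-\hat J(M_0)+\operatorname{tr}\big(\Delta(I_d-G)\Delta^\intercal\big)+2\langle\Delta,\Xi\rangle.$$
Hence (17) implies, for all $M$,

$$J(M)-J(M_0)\le\hat J(M)-\hat J(M_0)+2\gamma\|\Delta\|_W^2+2\gamma\|\Delta\|_W\sqrt{J(M_0)}. \tag{18}$$

We draw three deterministic consequences.

**(a) The unconstrained fit.** *If the design is $(I_d,\sqrt\varepsilon/4)$-accurate at $Z$, the minimizer $B$ of $\hat J$ satisfies $\|B-Z\|_F^2\le\varepsilon J_k$.*

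With $\Delta=B-Z$ and $\gamma=\sqrt\varepsilon/4\le1/4$, relations (6) and (18) give $\frac12\|\Delta\|_F^2\le2\gamma\|\Delta\|_F\sqrt{J(Z)}$. The claim follows because $J(Z)\le J_k$.

**(b) The fit of rank $k$.** *Let $\|B-Z\|_F^2\le\varepsilon J_k$ and $\lambda=\|B-[B]_k\|_F^2/k$. Suppose that*

$$\varepsilon I_d\preceq W\preceq I_d,\qquad BW^{-1}B^\intercal\preceq BB^\intercal+\lambda I_n. \tag{19}$$

*If the design is $(W,\varepsilon/200)$-accurate at $M_0=[Z]_k$, its rank-$k$ closed form $M$ satisfies (4).*

Let $\mathcal E=J(M)-J_k\ge0$ and $\tau=\|Z-M_0\|_F\le\sqrt{J_k}$. Let $P$ and $P_0$ be the orthogonal projectors onto the ranges of $M$ and $M_0$, so that $M_0=P_0Z$. We have
$$\tau^2+\mathcal E=\|M-Z\|_F^2=\|M-PZ\|_F^2+\|(I-P)Z\|_F^2.$$
The last term is at least $\tau^2$. Therefore $\|M-PZ\|_F\le\sqrt{\mathcal E}$ and $\|(I-P)Z\|_F\le\tau+\sqrt{\mathcal E}$.

The matrix $Q=P-P_0$ satisfies $\|Q\|_2\le1$, $\|Q\|_F^2\le2k$ and $\|QZ\|_F\le2\tau+\sqrt{\mathcal E}$. Decompose
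$$\Delta=(M-PZ)+Q(Z-B)+QB.$$
Since $W\succeq\varepsilon I_d$, the first two terms have $W$-norms at most $\sqrt{\mathcal E/\varepsilon}$ and $\sqrt{J_k}$. For the third, (19) gives $\|QB\|_W\le\|QB\|_F+\sqrt{2k\lambda}$, where
$$\|QB\|_F\le\|QZ\|_F+\|B-Z\|_F\le3\sqrt{J_k}+\sqrt{\mathcal E},\qquad\sqrt{k\lambda}\le\|B-M_0\|_F\le2\sqrt{J_k}.$$
Adding these bounds,
$$\|\Delta\|_W\le7\sqrt{J_k}+2\sqrt{\mathcal E/\varepsilon}.$$
Suppose that $\mathcal E>\varepsilon J_k$. Then $\|\Delta\|_W\le9\sqrt{\mathcal E/\varepsilon}$. As $\hat J(M)\le\hat J(M_0)$, inequality (18) gives $\mathcal E\le(162+18)\,\mathcal E/200$, a contradiction.

**(c) The fit of rank $k+s$.** *Let $\nu\le1/\varepsilon$ and $\gamma=\frac1{16}\sqrt{\varepsilon/\nu}$. If the design is $(I_d,\gamma)$-accurate at $M_0=[Z]_k$, its closed form $M$ of rank $k+s$ satisfies (4).*

We first prove an inequality of the kind used in the analysis of hard thresholding [14, 19]. Note that $\gamma\le1/(16\nu)$, so $G\succeq I_d/2$. Completing the square, there is a matrix $F\in\mathbb R^{n\times d}$ such that $\hat J(M')-\|F-M'G^{1/2}\|_F^2$ does not depend on $M'$. Thus $MG^{1/2}=[F]_{k+s}$ for some SVD of $F$.

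Put $R=F-[F]_{k+s}$, $\tilde\Delta=\Delta G^{1/2}$ and $g=\hat J(M_0)-\hat J(M)$. Then
$$g=\|\tilde\Delta\|_F^2+2\langle R,\tilde\Delta\rangle\qquad\text{and}\qquad g\ge s\|R\|_2^2,$$
the inequality coming from the Eckart–Young theorem.

Let $P_R$ project onto the row space of $R$, whose dimension is at most $d-k$. The matrix $\tilde\Delta P_R=-M_0G^{1/2}P_R$ has rank at most $b$. Hence
$$2|\langle R,\tilde\Delta\rangle|=2|\langle R,\tilde\Delta P_R\rangle|\le2\sqrt{bg/s}\,\|\tilde\Delta\|_F\le\tfrac12\|\tilde\Delta\|_F^2+2bg/s.$$
It follows that $\|\tilde\Delta\|_F^2\le2\nu g$, and so $\|\Delta\|_F^2\le4\nu g$. Inserting this in (18),
$$J(M)-J_k\le-\frac{\|\Delta\|_F^2}{8\nu}+2\gamma\|\Delta\|_F\sqrt{J_k}\le8\nu\gamma^2J_k\le\varepsilon J_k.$$

**One batch.** If $\nu\le1/\varepsilon$, apply Lemma 2 and (c). Otherwise apply Lemma 2 and (b) with $B=Z$ and $W=I_d$, for which (19) is trivial. The budget is
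$$\lceil80d/\gamma^2\rceil\lesssim\frac d\varepsilon\min\Big(\nu,\frac1\varepsilon\Big)\le\frac d\varepsilon\Big(1+\frac{4b}{s+\varepsilon b}\Big)\le4\mathcal M_{\rm one}.$$

**Two batches.** The weights of Algorithm 2 satisfy $\varepsilon\le\omega_i\le1$ and $\sigma_i^2/\omega_i\le\sigma_i^2+\lambda$. This gives (19). They also satisfy $\operatorname{tr}W\le2k+\varepsilon d$.

Apply Lemma 2 and (a) to the first design. Conditionally on it, apply Lemma 2 and (b) to the second. Then (4) holds with probability at least $0.8$, and the budget is $\lesssim d/\varepsilon+(2k+\varepsilon d)/\varepsilon^2$.

Finally, if $s\le\varepsilon(d-k)$, then $d/\varepsilon+k/\varepsilon^2\le2\mathcal M$, because $db\ge k(d-k)$. If $s>\varepsilon(d-k)$, then $\mathcal M_{\rm one}\le2\mathcal M$. $\square$

## Appendix D. Proof of Lemma 2

Suppose that $S_{i-1}\succ0$ and $\operatorname{tr}S_{i-1}^{-1}\le K$. Then $S_{i-1}\succeq I_d/K\succeq4\beta I_d$. Hence $N\succeq\frac34S_{i-1}$, which gives $\operatorname{tr}N^{-1}\le2K$ and $S_i\succ0$. Since $N$ and $S_{i-1}$ commute,
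$$\operatorname{tr}N^{-1}-\operatorname{tr}S_{i-1}^{-1}=\beta\operatorname{tr}(N^{-1}S_{i-1}^{-1})\le\beta\operatorname{tr}N^{-2}.$$

Let $\mathbb E_i$ denote the expectation over $\theta_i$ given the past. The density $p_i$ vanishes only where $z=0$, so $\mathbb E_i[w_iz_iz_i^\intercal]=I_d/m$. Also, $w_iz_i^\intercal N^{-1}z_i\le2\operatorname{tr}N^{-1}/m\le4K/m$. The Sherman–Morrison formula gives
$$\mathbb E_i\operatorname{tr}S_i^{-1}\le\operatorname{tr}N^{-1}-\frac{\operatorname{tr}N^{-2}/m}{1+4K/m}=\operatorname{tr}N^{-1}-\beta\operatorname{tr}N^{-2}\le\operatorname{tr}S_{i-1}^{-1}.$$

Thus $\operatorname{tr}S_i^{-1}$, stopped when it exceeds $K$, is a non-negative supermartingale. It starts from $K/20$, so the algorithm aborts with probability at most $1/20$.

If it does not abort, then $S_m=\gamma W^{-1}+G-m\beta I_d\succ0$. Since $1-m\beta\le4K/m\le\gamma$ and $I_d\preceq W^{-1}$, the first part of (17) follows.

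For the second part, $\Xi$ is the sum of the martingale differences $w_i\xi(\theta_i)z_i^\intercal-\frac1m\int\xi z^\intercal d\mu$, which we set to zero after an abort. Because $p_i\ge z^\intercal Wz/(2\operatorname{tr}W)$,
$$\mathbb E_i\big\|w_i\xi(\theta_i)z_i^\intercal W^{1/2}\big\|_F^2\le\frac{2\operatorname{tr}W}{m^2}\,\|\xi\|_\mu^2.$$
Summing over $i$ gives $\mathbb E\|\Xi W^{1/2}\|_F^2\le\gamma^2J(M_0)/40$. By Markov's inequality, the total failure probability is at most $1/20+1/40<0.1$. $\square$

## Appendix E. Proof of Theorem 3

In the case of the cube, choose the columns of $U$ along its edges. In both cases the coordinates of $z$ are then independent and symmetric, with variance one and fourth moment at most $3$. Put $q=\lceil D/2\rceil-1$, so that $2q+1\le D$.

**Lower bound.** Let $\phi_1,\dots,\phi_\ell$ be distinct multilinear monomials of degree at most $q$ in the last $d-a$ coordinates of $z$. They are orthonormal and independent of $x$, and their fourth moments are at most $3^q$. Hence (8) holds with $\kappa=3^q$, and the maps (9) have degree at most $2q+1$.

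As $d-a\ge d/2$, the number $L\ge1$ of available monomials satisfies $L\gtrsim_Dd^q$. Bound (10) gives $m\gtrsim_D\min(d^{q+1},\mathcal M)$.

**Exact computation.** On the range of $U$, expand $f$ in monomials of $z$. A monomial contributes to column $j$ of $Z$ only if its exponent in coordinate $j$ is odd and all its other exponents are even. It then involves at most $q+1$ coordinates.

The coefficients of all such monomials are obtained by interpolating $f$ on a tensor grid in each coordinate subspace of dimension $\min(q+1,d)$. This takes at most $((D+1)d)^{q+1}$ evaluations and yields $[Z]_k$ exactly.

**Independent draws.** We use two published facts.

- Let $u$ be a centred random vector with covariance $W$, whose linear forms have sub-Gaussian norm at most a constant times their $L^2$ norm. The empirical covariance $\hat W$ of $m$ independent copies satisfies [15]
$$\mathbb E\|\hat W-W\|_2\lesssim\sqrt{\|W\|_2\operatorname{tr}W/m}+\operatorname{tr}W/m.$$
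- Under a log-concave probability measure, in any dimension, a real polynomial $p$ of degree at most $D$ satisfies $\|p\|_{L^4}\lesssim_D\|p\|_{L^2}$ [3].

Fix $0\prec W\preceq I_d$, $0<\gamma\le1$ and $M_0=[Z]_k$. Draw $m$ independent points from $\mu$ and give them the common weight $1/m$, which does not affect (2).

The first fact applies to $u=W^{1/2}z$ and bounds $\mathbb E\|W^{1/2}(G-I_d)W^{1/2}\|_2$. The second, with the Cauchy–Schwarz inequality, gives
$$\mathbb E\|\Xi W^{1/2}\|_F^2\le\frac1m\sum_{j,l}\int\xi_j^2u_l^2\,d\mu\lesssim_D\frac{\operatorname{tr}W}m\,J(M_0).$$
By Markov's inequality, there is a constant $C_D$ such that (17) holds with probability at least $0.9$ whenever $m\ge C_D\operatorname{tr}W/\gamma^2$.

If $s\le\varepsilon(d-k)$, apply statement (b) of Appendix C with $B=Z$, and with $W$ built from $Z$ as in Algorithm 2. This matrix enters only the analysis, so it need not be known. If $s>\varepsilon(d-k)$, take $W=I_d$ and argue as for the one-batch method. In both cases $\operatorname{tr}W/\gamma^2\lesssim\mathcal M$. This proves Part 2 and completes Part 1. $\square$

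## Appendix F. Proof of Proposition 1

Let $m\ge1$ be the budget, and cut $[0,1]$ into $3m$ equal intervals. For interval $j$, choose smooth functions $\chi_j$ and $\tilde\chi_j$ with values in $[0,1]$, supported in its interior, such that $\chi_j\ne0$ and $\tilde\chi_j=1$ on the support of $\chi_j$. Choose $H$ so that $H^2\int\chi_j^2>4R$ for all $j$.

Draw $j$ and a sign $\sigma$ uniformly and independently, and set
$$f(u,v)=\big(u,\ \chi_j(u)+\sigma H\tilde\chi_j(u)\,v\big).$$
The trajectory from $(u,0)$ continues with $(u,\chi_j(u))$ and $(u,(1+\sigma H)\chi_j(u))$. The rank-one matrix $\operatorname{diag}(0,\sigma H)$ leaves the residual $(u,\chi_j(u))$ at both steps, so its cost is at most $4$.

Fix the random choices of the method and run it on the map $(u,v)\mapsto(u,0)$. With probability at least $2/3$ over $j$, none of its points has its first coordinate in the interior of interval $j$. In that case the method behaves identically on $f$, and its output $\hat A$ does not depend on $\sigma$.

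The second-step residuals of $\hat A$ for the two signs differ by $(0,2H\chi_j(u))$. For at least one sign, therefore, $J^{(3)}(\hat A)\ge H^2\int\chi_j^2>4R$. The failure probability averaged over $(j,\sigma)$ is at least $1/3$, so it is at least $1/3$ for one of these maps. $\square$
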